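# A SPECTRAL THRESHOLD FOR CONSISTENT ESTIMATION ON CONTAMINATED GAUSSIAN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

A fraction $\varepsilon<1/2$ of the observations of a stationary Gaussian process with a spectral density is replaced by arbitrary values. Let $z$ be the normalized measure of the set on which the density vanishes. If $\varepsilon<z/2$, the mean is estimated consistently by a rule depending on $\varepsilon$ alone. If $\varepsilon>z/2$, no rule is consistent, even when the spectrum is known. The same threshold holds for linear processes whose law is known up to location and whose i.i.d. innovations have finite variance and Fisher information. The proof rests on an uncertainty principle: a nonzero real Kolmogorov process with finite variance is nonzero with probability at least $z$. The order of the minimax bias is also found for such linear processes when the density is comparable to $|\omega|^{2\alpha}$, $\alpha\ne1/2$.

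*AMS subject classifications.* Primary 62G35; secondary 60G10, 37A35, 42A65.

*Key words and phrases.* Gross errors, Ornstein distance, spectral density, uncertainty principle, entropy.

## 1. Introduction

Huber (1964) showed that gross errors limit the accuracy of any estimator of location. If a fraction $\varepsilon$ of a sample of independent normal observations may be wrong, a bias of order $\varepsilon$ remains however large the sample. Papantoni-Kazakos and Gray (1979) extended qualitative robustness to stationary processes by measuring contamination with a generalized Ornstein distance, and they suggested estimating location from blocks of consecutive observations. Later work on time series, such as Künsch (1984), Martin and Yohai (1986) and Muler, Peña and Yohai (2009), measures and limits the influence of outliers. We ask when dependence allows their effect to be removed altogether, although their times and values may be chosen after the data are seen.

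For a Gaussian process with spectral density $f$, the answer depends on one number, the proportion $z$ of frequencies at which $f=0$. We show that the mean can be estimated consistently when $\varepsilon<z/2$, without knowledge of $f$, and cannot when $\varepsilon>z/2$ (Theorem 5.1). No regularity of $f$ is assumed, and its zero set may be nowhere dense. The reason is that Ornstein's distance between the process and its translate by $t$ has a jump of exactly $z$ at $t=0$. The case $\varepsilon=z/2$ is not settled here.

The closest earlier results concern the recovery of a signal. Logan (1965) and Donoho and Stark (1989) showed that sufficiently sparse errors can be removed from a band-limited signal. On a cyclic group of prime order, the relative sizes of the supports of a nonzero function and its transform add to more than one (Tao (2005)). Candès, Romberg and Tao (2006) obtained recovery from random sets of frequencies. For a general spectrum on the integers there is no such recovery theorem, because a sequence carried by a sparse arithmetic progression can have a very small spectrum. Indeed, the outliers in our problem cannot always be located (Section 6).

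We prove that for stationary processes all such exceptions are due to zeros that can be predicted from the remote past (Theorem 3.1). In particular, every nonzero real Kolmogorov process $U$ with finite variance satisfies
$$P(U_0\neq0)+|\{f_U>0\}|\ge1,$$
where $|\cdot|$ is normalized Lebesgue measure. Two Kolmogorov processes with different means cannot agree at predictable times, and this leads to the threshold.

Several ideas are borrowed. The dimension count is a stationary form of that of Landau (1967); Lyons (2003) uses a similar trace for random exponentials. The use of random erasures resembles arguments in coding theory (Kudekar et al. (2017)). The upper bound on the distance uses the restricted invertibility principle of Bourgain and Tzafriri (1987), and the passage from distances to estimators follows Donoho and Liu (1988). The number $1-z$ is known to be the information dimension rate of a Gaussian process (Geiger and Koch (2019)). That dimension is the same for all translates, so it does not by itself separate them.

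## 2. Preliminaries

All processes are real, stationary and indexed by $\mathbb Z$. Write $x^n=(x_0,\dots,x_{n-1})$, and let $d_n(x^n,y^n)$ be the fraction of places at which $x^n$ and $y^n$ differ. A *joining* of $\mu$ and $\nu$ is a stationary pair process $(X,Y)$ with these coordinate laws. Ornstein's distance is
$$\bar d(\mu,\nu)=\inf P(X_0\ne Y_0),$$
the infimum being over joinings. It is the distance of Gray, Neuhoff and Shields (1975) for the cost that counts gross errors.

Let $\bar d_k(\mu,\nu)$ be the least value of $Ed_k(X^k,Y^k)$ over couplings of the $k$-dimensional laws. Define $D_k(\mu,\nu)$ in the same way with the cost $k^{-1}\sum_{i<k}\min(1,k|x_i-y_i|)$. Then $D_k$ is a weakly continuous pseudometric and $D_k\le\bar d_k\le\bar d$. As in Papantoni-Kazakos and Gray (1979), the sample process $\mu_{x^n}$ is the periodic repetition of $x^n$ with a uniform random phase.

*Properties of $\bar d$* (see the Appendix):

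(i) $\bar d=\lim D_k=\sup D_k=\lim\bar d_k$. Hence $\bar d$ satisfies the triangle inequality and is weakly lower semicontinuous.

(ii) The infimum is attained, and by an ergodic joining if $\mu$ and $\nu$ are ergodic.

(iii) $D_k(\mu_{x^n},\mu_{y^n})\le d_n(x^n,y^n)$. If $\mu$ is ergodic, then $D_k(\mu_{x^n},\mu)\to0$ for all $k$, $\mu$-a.e.

Let $m$ be normalized Lebesgue measure on the circle $(-\pi,\pi]$, and put $|E|=m(E)$. The spectral measure of a square integrable process $U$ is defined by $EU_nU_0=\int e^{in\omega}d\sigma_U$. Let $f_U$ be the density of its absolutely continuous part, and put
$$z(U)=|\{f_U=0\}|.$$
We also write $f_\mu$ and $z(\mu)$. The process *has a spectral density* if the spectral measure of $U-EU$ is absolutely continuous.

For $v\in\ell^2(\mathbb Z)$ put $\hat v(\omega)=\sum v_ne^{-in\omega}$. Let $T_n(\varphi)$ be the Toeplitz matrix with quadratic form $\int|\hat v|^2\varphi\,dm$. If $F_n$ is the Fejér kernel, then
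$$n^{-1}E\langle T_n(1_E)U^n,U^n\rangle=\int_E F_n*\sigma_U\,dm\longrightarrow\int_Ef_U\,dm,\tag{2.1}$$
provided the singular part of $\sigma_U$ is carried by an open set disjoint from $E$. This follows from $L^1$ convergence for the density and weak convergence for the singular part.

The Pinsker field $\mathcal P$ of a stationary system is its largest factor of zero entropy. A *Kolmogorov process*, or K-process, is one whose own Pinsker field is trivial. Every stationary function of an i.i.d. sequence is a K-process, and K-processes are ergodic.

*Properties of entropy* (Rohlin (1967), Glasner (2003)):

(iv) For jointly stationary finite-valued processes, the entropy rates satisfy
$$h(\beta,\gamma)=h(\gamma)+H(\beta_0\mid\beta_k,\ k<0;\ \gamma_k,\ k\in\mathbb Z).$$

(v) The remote past of a finite-valued process is contained in $\mathcal P$.

(vi) A K-process defined on any stationary system is independent of the Pinsker field of that system.

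(vii) The spectrum on the orthogonal complement of $L^2(\mathcal P)$ is absolutely continuous. Thus a variable with singular spectral measure is $\mathcal P$-measurable, and a square integrable K-process has a spectral density.

DEFINITION. A *regular linear process* is one of the form
$$X_n=\theta+\sum_{j\in\mathbb Z}a_j\xi_{n-j},\qquad\sum a_j^2<\infty,$$
where the $\xi_j$ are i.i.d. with mean $0$, variance $1$, and an absolutely continuous density of finite Fisher information $J$.

Such a process is a K-process with spectral density $|\hat a|^2$, and its innovation density is bounded by $\sqrt J$. Every Gaussian process with a spectral density has the law of a regular linear process.

Two further results will be used.

(viii) (Spielman and Srivastava (2012).) Let $R$ be a real symmetric $n\times n$ matrix with $0\le R\le1$ and trace $\kappa n>0$, and let $0<\eta<1$. Then $R$ has a principal submatrix of order at least $\lfloor(1-\eta)^2\kappa n\rfloor$ whose eigenvalues are at least $\eta^2\kappa$.

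(ix) (Rudelson and Vershynin (2015).) If a random vector has independent coordinates with densities bounded by $c$, then its orthogonal projection on any $d$-dimensional subspace has density at most $(Cc)^d$, where $C$ is absolute.

## 3. Zeros of stationary sequences

Let $U$ be square integrable, and put $\Lambda=\{f_U>0\}$, which we take to be symmetric. Let $s_n\in\{-1,0,1\}$ be the sign of $U_n$, and define
$$\mathcal T=\bigcap_k\sigma(s_n:n\le-k),\qquad q_n=P(U_n\ne0\mid\mathcal T),$$
$$G=\{n:q_n>0\},\qquad g(U)=P(0\in G).$$
Almost surely $U$ vanishes outside $G$, so $G^c$ is the set of predictable zeros. The other zeros have density $g(U)-P(U_0\ne0)$. We show that nearly all of them impose independent linear conditions on sequences with spectrum close to $\Lambda$.

Fix $0<p<1$ and an integer $L$. Call $[kL,(k+1)L)$ block $k$, and let $\beta_k$ be the vector of signs in that block. Let $r_k$ be i.i.d. zero-one variables, independent of $U$, with $P(r_k=1)=p$. Block $k$ is *retained* if $r_k=1$. Put
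$$\gamma_k=(r_k,r_k\beta_k),\qquad\mathcal E=\sigma(\beta_k,\ k<0;\ \gamma_k,\ k\ne0).$$
Note that $\mathcal T\subset\mathcal E$. For $0\le i<L$ let
$$B_i=\{q_i>0,\ P(s_i=0\mid\mathcal E)=1\}.$$

LEMMA 3.1. *For fixed $p$, $L^{-1}\sum_{i=0}^{L-1}P(B_i)\to0$ as $L\to\infty$.*

PROOF. Let $h$ be the entropy rate of the signs, in natural units. We have
$$h(\beta,\gamma)=Lh+H(r_0),\qquad h(\gamma)\le H(r_0)+pH(\beta_0).$$
The conditional entropy in (iv) equals $(1-p)H(\beta_0\mid\mathcal E)$. Therefore
$$Lh-H(\beta_0\mid\mathcal E)\le\frac p{1-p}\,\bigl(H(\beta_0)-Lh\bigr)=o(L).$$
By the chain rule, the left side is $\sum_{i=0}^{L-1}\Delta_i$, where $\Delta_i=I(s_i;\mathcal E\mid s_j,\ j<i)$ is a conditional mutual information.

Put $\iota_i=H(s_i\mid\mathcal T)-H(s_i\mid\mathcal E)$, so that $0\le\iota_i\le\log3$. For $k\le i<L$, conditioning further on the signs up to time $i-k$ gives
$$\iota_i\le\bigl[H(s_0\mid\mathcal T)-H(s_0\mid s_j,\ j\le-k)\bigr]+\sum_{j=i-k+1}^{i}\Delta_j.$$
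The bracket tends to zero as $k\to\infty$, by reverse martingale convergence. Averaging over $i$, and letting first $L$ and then $k$ tend to infinity, we get $L^{-1}\sum_i\iota_i\to0$.

Now $\iota_i$ is the expected relative entropy of the law of $s_i$ given $\mathcal E$ with respect to its law given $\mathcal T$. On $B_i$ this relative entropy is $-\log(1-q_i)\ge q_i$. Hence for every $c>0$,
$$P(B_i)\le P(0<q_0<c)+\iota_i/c.$$
Average over $i$, let $L\to\infty$, and then let $c\to0$. ∎

For a set $E$ of frequencies and a set $\Gamma$ of times, let $\mathcal H(E,\Gamma)$ be the space of complex $v\in\ell^2$ such that $\hat v=0$ off $E$ and $v=0$ on $\Gamma$. The projection on this space is a strong limit of alternating products of two projections, so it is measurable in $\Gamma$.

Let $N$ be the set of zeros of $U$ in retained blocks, and put $N'=N\setminus[0,L)$.

LEMMA 3.2. *Let $0\le i<L$. Almost surely on $\{U_i=0,\ i\in G\}\setminus B_i$, there is a $u\in\mathcal H(\Lambda,G^c\cup N')$ with $u_i\ne0$.*

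PROOF. Put
$$\mathcal G=\mathcal T\vee\sigma(\gamma_k:k\in\mathbb Z),\qquad\mathcal F_k=\mathcal G\vee\sigma(\beta_j:j<k).$$
The field $\mathcal G$ is invariant under translation by $L$. Define
$$\zeta=s_i-E(s_i\mid\mathcal F_0),\qquad u_n=E(U_n\zeta\mid\mathcal G).$$
The event $\{n\in G^c\cup N\}$ belongs to $\mathcal G$, and $U_n=0$ on it. Thus $u$ vanishes on $G^c\cup N$.

Next we find the spectrum of $u$. The translates $\zeta_k$ of $\zeta$ by $kL$ are martingale differences for $(\mathcal F_k)$. Conditionally on $\mathcal G$, they are therefore orthogonal, with second moments at most one. Let $V_n=\sum_lc_lU_{n+l}$ be any finite filter of $U$. Stationarity and the conditional Bessel inequality give, for $0\le j<L$,
$$\sum_kE\,|E(V_{j+kL}\zeta\mid\mathcal G)|^2=E\sum_k|E(V_j\zeta_{-k}\mid\mathcal G)|^2\le E|V_0|^2.$$
Taking $V=U$ shows that $E\|u\|^2<\infty$. For general $V$, summing over $j$ and using Parseval's identity gives
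$$\int\Bigl|\sum c_le^{il\omega}\Bigr|^2E|\hat u(\omega)|^2\,dm\le L\int\Bigl|\sum c_le^{il\omega}\Bigr|^2d\sigma_U.$$
Every nonnegative continuous function is a uniform limit of such squares. Hence $E|\hat u|^2\,dm\le L\,d\sigma_U$, and so $E|\hat u|^2\le Lf_U$ a.e. It follows that almost surely $\hat u=0$ off $\Lambda$.

It remains to examine $u_i=E(\chi\mid\mathcal G)$, where $\chi=\operatorname{Cov}(U_i,s_i\mid\mathcal F_0)$. With primes denoting a conditionally independent copy,
$$\chi=\tfrac12E\bigl[(U_i-U_i')(s_i-s_i')\mid\mathcal F_0\bigr].$$
So $\chi\ge0$, and $\chi>0$ unless the conditional law of $s_i$ is degenerate. On $\{r_0=0\}$, that law is the law of $s_i$ given $\mathcal E$. On the event in the lemma we have $0<P(s_i=0\mid\mathcal E)<1$ almost surely. Thus, almost surely on the intersection of that event with $\{r_0=0\}$, we have $\chi>0$ and hence $u_i>0$.

Finally, both the event in the lemma and its conclusion depend only on $U$ and $(r_k)_{k\ne0}$. These are independent of $r_0$, and $P(r_0=0)>0$. The restriction $r_0=0$ can therefore be dropped. ∎

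Let $e_i$ be the unit vectors of $\ell^2$. For a bounded positive random operator $A$ whose law is invariant under translation by $L$, put
$$\operatorname{tr}A=L^{-1}\sum_{i=0}^{L-1}E\langle Ae_i,e_i\rangle.$$

LEMMA 3.3. *Given $0<\eta<1$, one can choose $p$, $L$ and a symmetric set $\Lambda'\supset\Lambda$ with the following properties. The set $\Lambda'$ contains an open set carrying the singular part of $\sigma_U$, and the projection $Q_0$ on $\mathcal H(\Lambda',G^c\cup N)$ satisfies*
$$\operatorname{tr}Q_0\le P(U_0\ne0)-z(U)g(U)+3\eta.\tag{3.1}$$

PROOF. Take $p=1-\eta$, and take $L$ so that the average in Lemma 3.1 is at most $\eta$. Let $O$ be a symmetric open set of measure less than $\eta/2$ carrying the singular part. Put
$$\Lambda'=O\cup\bigcup_{|l|<L}(\Lambda+l\lambda).$$
Translation is continuous in $L^1$, so we can choose $0<\lambda<2\pi/L$ with $|\Lambda'|\le|\Lambda|+\eta$.

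Let $w=\exp(\sqrt{-1}\,\lambda)$. If $u$ is as in Lemma 3.2, define
$$v_n=u_n\prod_{0\le j<L,\ j\ne i}(w^n-w^j).$$
Then $\hat v$ vanishes off $\Lambda'$, $v$ vanishes on $G^c\cup(N\setminus\{i\})$, and $v_i\ne0$. Let $M$ be the set of all $i\in N\cap G$ for which some $v\in\ell^2$ has these three properties. By Lemma 3.2,
$$L^{-1}\sum_{i=0}^{L-1}P(i\in M)\ge p\bigl(g(U)-P(U_0\ne0)-\eta\bigr)\ge g(U)-P(U_0\ne0)-2\eta.\tag{3.2}$$

Let $P_M$ be the projection on $\ell^2(M)$, and $Q$ the projection on $\mathcal H(\Lambda',G^c)$. The range of $C=P_MQ$ contains $e_i$ for every $i\in M$, and $CQ_0=0$. Let $W$ be the partial isometry in the polar decomposition of $C$. It is the strong limit of $C(C^*C+c)^{-1/2}$ as $c\downarrow0$, and so is measurable. We have
$$WW^*=P_M,\qquad W^*W\le Q-Q_0.$$
Since $E|W_{i+L,j+L}|^2=E|W_{ij}|^2$, summing by rows and by columns gives $\operatorname{tr}WW^*=\operatorname{tr}W^*W$. Consequently
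$$\operatorname{tr}Q_0\le\operatorname{tr}Q-\operatorname{tr}P_M.$$
The entry $\langle Qe_i,e_i\rangle$ is at most $|\Lambda'|$, and is zero for $i\notin G$. Hence $\operatorname{tr}Q\le(1-z(U))g(U)+\eta$. Together with (3.2), this proves (3.1). ∎

Since $\operatorname{tr}Q_0\ge0$, and since $\mathcal T$ is trivial for a K-process, we obtain the uncertainty principle.

THEOREM 3.1. *Every real square integrable stationary process satisfies*
$$P(U_0\ne0)\ge z(U)\,g(U).$$
*If $U$ is also a K-process and is not identically zero, then $P(U_0\ne0)\ge z(U)$.*

## 4. Distances between processes

We now apply these results to the difference of two joined processes. In part (b) below, nothing is assumed about the spectrum of $\nu$. This is what allows estimation when the spectrum is unknown.

THEOREM 4.1. *Let $\mu$ be a K-process with finite variance. Suppose that, for some times $n_1,\dots,n_k$, the joint laws at these times under $\mu$ and $\nu$ differ.*

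*(a) If $\nu$ is a K-process with finite variance, then $\bar d(\mu,\nu)\ge|\{f_\mu=f_\nu=0\}|/k$.*

*(b) If $\nu$ is a regular linear process, or any stationary Gaussian process, then $\bar d(\mu,\nu)\ge z(\mu)/k$.*

PROOF. Take any joining $(X,Y)$ and put $U=Y-X$. We first show that
$$g(U)\ge1/k.\tag{4.1}$$

Suppose $\nu$ is a K-process. The event $\{q_{n_1}=\dots=q_{n_k}=0\}$ is independent of $X$, and also of $Y$, by (v) and (vi). On it $X$ and $Y$ agree at the $k$ given times. Since their laws at these times differ, the event is null. Hence $kg(U)\ge1$.

Suppose instead that $\nu$ is Gaussian without a spectral density. Linear filtering gives $Y=Y'+V$ with independent summands, where $Y'$ is Gaussian with a spectral density and $V$ is a nonzero centered Gaussian process with singular spectrum. By (vi) and (vii),
$$E(U_0\mid\mathcal P)=EY_0-EX_0+V_0,$$
which is almost surely nonzero. It vanishes on $\{q_0=0\}$, so $g(U)=1$. This proves (4.1).

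Since $\sigma_U\le2\sigma_X+2\sigma_Y$, we have $z(U)\ge|\{f_\mu=f_\nu=0\}|$. Part (a) now follows from Theorem 3.1.

For (b), put $E_0=\{f_\mu=0,\ f_\nu>0\}$, and take the objects of Lemma 3.3. It suffices to prove
$$\operatorname{tr}Q_0\ge|E_0|.\tag{4.2}$$
Indeed, (3.1) and (4.2) give, as $\eta\to0$,
$$P(U_0\ne0)\ge|E_0|+\bigl(z(\mu)-|E_0|\bigr)g(U)\ge z(\mu)/k.$$

Suppose (4.2) fails. Choose $\tau>0$ and $\kappa,\kappa'$ with
$$\operatorname{tr}Q_0<\kappa<\kappa'<|E_\tau|,\qquad E_\tau=\{f_\mu=0,\ f_\nu\ge\tau\}.$$
Let $n\to\infty$ through multiples of $L$. We show that $U^n$ lies near one of $2^n$ subspaces of small dimension, and that the law of $Y$ makes this impossible.

Let $A$ be the sum of the projection on $\ell^2(G^c\cup N)$ and the projection on the frequencies outside $\Lambda'$. Its kernel is the range of $Q_0$. Its compression $A_n$ to $[0,n)$ is a real matrix with at most $2^n$ possible values. For $c>0$, let $\mathcal V_n$ be the span of the eigenvectors of $A_n$ with eigenvalues at most $c^2$.

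If $y$ is a unit eigenvector of $A_n$ with eigenvalue $\ell$, Jensen's inequality gives $e^{-\ell/c}\le\langle e^{-A/c}y,y\rangle$. Summing over an eigenbasis, we get
$$E\dim\mathcal V_n\le n\,e^{c}\operatorname{tr}e^{-A/c}.$$
As $c\to0$, the coefficient of $n$ tends to $\operatorname{tr}Q_0$. Fix $c$ so that it is at most $\kappa$. Then
$$P(\dim\mathcal V_n\le\kappa'n)\ge1-\kappa/\kappa'.\tag{4.3}$$
Since $U$ vanishes on $G^c\cup N$, (2.1) gives $E\langle A_nU^n,U^n\rangle=o(n)$. Hence
$$E\operatorname{dist}(U^n,\mathcal V_n)^2=o(n).$$

Let $\pi_n$ be the spectral projection of $T_n(1_{E_\tau})$ for the interval $[1/2,1]$. This Toeplitz matrix has eigenvalues in $[0,1]$ and trace $n|E_\tau|$. By Fejér's theorem its square has trace $n|E_\tau|+o(n)$. So $\pi_n$ has rank $n|E_\tau|+o(n)$. Moreover $\pi_n\le2T_n(1_{E_\tau})$, and (2.1) gives $E\|\pi_n(X^n-EX^n)\|^2=o(n)$. It follows that
$$n^{-1/2}\operatorname{dist}\bigl(\pi_n(Y^n-EX^n),\ \pi_n\mathcal V_n\bigr)\to0\quad\text{in probability.}\tag{4.4}$$

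Fix a possible value $\mathcal V$ of $\mathcal V_n$ with dimension at most $\kappa'n$. For large $n$, the range of $\pi_n$ contains a subspace $\mathcal W$ orthogonal to $\pi_n\mathcal V$, of dimension $d=\lceil n(|E_\tau|-\kappa')/2\rceil$. On $\mathcal W$, the quadratic form $T_n(f_\nu)$ is at least $\tau/2$.

In law, the projection of $Y^n$ on $\mathcal W$ is therefore $B\xi$ plus an independent vector, where $\xi$ consists of finitely many innovations and $BB^*\ge\tau/4$. By (ix), this projection has density at most $C_1^d$. The volume of a $d$-dimensional ball of radius $\rho\sqrt n$ is at most $(2\pi e\rho^2n/d)^{d/2}$. Hence
$$P\bigl\{\operatorname{dist}\bigl(\pi_n(Y^n-EX^n),\pi_n\mathcal V\bigr)\le\rho\sqrt n\bigr\}\le(C_2\rho)^d,$$
with $C_2$ independent of $n$, $\rho$ and $\mathcal V$.

Choose $\rho>0$ so small that the right side is at most $3^{-n}$. The union over all such $\mathcal V$ has probability at most $(2/3)^n$. This contradicts (4.3) and (4.4), and proves (4.2). ∎

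We turn to upper bounds. Let $\mu$ be a regular linear process with spectral density $f$. Let $\mu+t$ be the law of $(X_n+t)$, and put
$$\delta(t)=\bar d(\mu,\mu+t).$$
The function $\delta$ is even and subadditive.

LEMMA 4.1. *Let $\Gamma\subset[0,n)$. Suppose that for each $i\in\Gamma$ there is a real $v\in\ell^2$ with $\|v\|\le R$ and $a*v=e_i$ on $\Gamma$. Then*
$$\bar d_n(\mu,\mu+t)\le1-\#\Gamma/n+\tfrac12|t|R\sqrt J.$$

PROOF. For finitely supported $v$, the derivative of the joint innovation density in direction $v$ has $L^1$ norm at most $\|v\|\sqrt J$, because the scores are independent and centered. So the total variation distance between the laws of $X_\Gamma$ and $(X+t\,a*v)_\Gamma$ is at most $\frac12|t|\,\|v\|\sqrt J$. Truncation and lower semicontinuity extend this bound to $v\in\ell^2$.

For the $v$ in the hypothesis, these two laws have the same marginal on $\Gamma\setminus\{i\}$. Couple them identically there, and couple the conditional laws at $i$ maximally. The expected number of disagreements is at most $\frac12|t|R\sqrt J$. Translate the coordinates in $\Gamma$ one at a time and compose the couplings. Count every coordinate outside $\Gamma$ as a disagreement. ∎

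THEOREM 4.2. *For every regular linear process,*
$$\inf_{t\ne0}\delta(t)=\lim_{t\to0,\ t\ne0}\delta(t)=z(\mu).$$

PROOF. Theorem 4.1(a) gives $\delta(t)\ge z(\mu)$ for $t\ne0$. The upper bound is trivial if $z(\mu)=1$.

Otherwise, take $\tau>0$ with $\kappa=|\{f\ge\tau\}|>0$, and apply (viii) to $T_n(1_{\{f\ge\tau\}})$. We obtain a set $\Gamma$ of at least $\lfloor(1-\eta)^2\kappa n\rfloor$ times on which the covariance matrix of $X$ is at least $\tau\eta^2\kappa$.

This matrix is $BB^*$, where $Bv=(a*v)_\Gamma$. Thus $v=B^*(BB^*)^{-1}e_i$ satisfies the hypothesis of Lemma 4.1 with $R=(\tau\eta^2\kappa)^{-1/2}$. By (i),
$$\delta(t)\le|\{f<\tau\}|+2\eta+\frac{|t|}{2\eta}\sqrt{\frac J{\tau\kappa}}.\tag{4.5}$$
Let $t\to0$, and then $\eta\to0$ and $\tau\to0$. ∎

This also shows that Theorem 3.1 is sharp for every symmetric set $\Lambda$. Take $f=1_\Lambda$, and let $U$ be the difference in an optimal joining of $\mu$ and $\mu+t$. Then $g(U)=1$, $f_U$ vanishes off $\Lambda$, and $P(U_0\ne0)\to1-|\Lambda|$ as $t\to0$.

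## 5. Consistent sequences

Fix $0<\varepsilon<1/2$.

DEFINITION. A sequence of estimators $\{S_n\}$ is *$\varepsilon$-consistent* at a process $\mu$ with mean $\theta$ if, for $\mu$-almost every $x$,
$$\sup\{|S_n(y^n)-\theta|:d_n(x^n,y^n)\le\varepsilon\}\to0.$$

Let $\mathcal C$ be either the class of all stationary Gaussian processes or the class of translates of one regular linear process. Put
$$\Phi(y^n,\nu)=\sum_{k\ge1}2^{-k}\bigl(D_k(\mu_{y^n},\nu)-\varepsilon\bigr)^+.$$
Fix a weakly dense sequence in $\mathcal C$. Let $\hat\nu(y^n)$ be its first member at which $\Phi$ is within $1/n$ of the infimum over $\mathcal C$, and let $S_n(y^n)$ be the mean of $\hat\nu(y^n)$. These are measurable functions of $y^n$.

LEMMA 5.1. *Let $\mu\in\mathcal C$ be ergodic. For almost every $x$, the following holds for any $n$-tuples $y^n$ with $\limsup d_n(x^n,y^n)\le\varepsilon$. Every subsequence of $\hat\nu(y^n)$ has a further subsequence that converges weakly, together with its means and covariances, to some $\nu\in\mathcal C$ with $\bar d(\mu,\nu)\le2\varepsilon$.*

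PROOF. By (iii), $\Phi(y^n,\mu)\to0$, and therefore $\Phi(y^n,\hat\nu(y^n))\to0$. The triangle inequality gives
$$\limsup_nD_k(\hat\nu(y^n),\mu)\le2\varepsilon\quad\text{for every }k.$$
If the means or variances of $\hat\nu(y^n)$ were unbounded, then $D_1$ would tend to $1$ along a subsequence. Since $2\varepsilon<1$, they are bounded. In either class $\mathcal C$, a diagonal argument now gives a convergent subsequence. Its limit satisfies $D_k(\nu,\mu)\le2\varepsilon$ for all $k$, and (i) completes the proof. ∎

LEMMA 5.2. *For ergodic $\mu$ and $\mu'$, there is an ergodic $\nu$ within distance $\bar d(\mu,\mu')/2$ of each.*

PROOF. Take an optimal ergodic joining. At each time choose one of its two coordinates by an independent fair coin. The result is ergodic, because the product of an ergodic process and an i.i.d. process is ergodic. ∎

We can now prove the main result.

THEOREM 5.1. *Let $0<\varepsilon<1/2$.*

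*(a) There is a sequence of estimators, depending only on $\varepsilon$, that is $\varepsilon$-consistent at every stationary Gaussian process $\mu$ that has a spectral density and satisfies $z(\mu)>2\varepsilon$.*

*(b) If $\mu$ is a regular linear process with $z(\mu)>2\varepsilon$, there is a sequence that is $\varepsilon$-consistent at all translates of $\mu$.*

*(c) If $\mu$ is a regular linear process with $z(\mu)<2\varepsilon$, then for every sufficiently small $t\ne0$, no sequence is $\varepsilon$-consistent at both $\mu$ and $\mu+t$.*

COMMENTS. In (a) and (b), the errors may depend on the whole sample and may be chosen afresh for each $n$. Part (c) includes all Gaussian processes with a spectral density and $z<2\varepsilon$. Its proof uses only stationary ergodic contamination, and it also excludes convergence in probability.

PROOF. For (a) and (b), use the estimator above with the corresponding class $\mathcal C$. Every limit $\nu$ in Lemma 5.1 satisfies $\bar d(\mu,\nu)<z(\mu)$. By Theorem 4.1(b) with $k=1$, it has the same marginal as $\mu$, and hence the same mean. Thus $S_n(y^n)\to\theta$ for every admissible choice of the $y^n$, which is the assertion.

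For (c), Theorem 4.2 gives $\delta(t)<2\varepsilon$ for small $t$. By Lemma 5.2, some ergodic $\nu$ is at distance less than $\varepsilon$ from both $\mu$ and $\mu+t$. By (ii) and the ergodic theorem, its samples are eventually admissible contaminations of samples from either process. Under $\nu$, the estimator would have to converge to two different means. ∎

COROLLARY 5.1. *In Theorem 5.1(a), the variance of $\hat\nu$ converges to that of $\mu$ in the same sense. If $z(\mu)>4\varepsilon$, the same is true of every autocovariance.*

PROOF. Repeat the argument, using $k=2$ for the second statement. ∎

DEFINITION. Let $\mu$ be a regular linear process with mean zero. Its *minimax bias* $b(\varepsilon)$ is the infimum of the numbers $b$ for which some $\{S_n\}$ satisfies $\nu(|S_n-t|>b)\to0$ for all $t$ and all ergodic $\nu$ with $\bar d(\mu+t,\nu)\le\varepsilon$.

Lemmas 5.1 and 5.2 give
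$$\tfrac12t^*\le b(\varepsilon)\le t^*,\qquad t^*=\sup\{t\ge0:\delta(t)\le2\varepsilon\}.\tag{5.1}$$

The threshold persists when the spectral density is very small on a set but does not vanish there.

COROLLARY 5.2. *Let $\mu_j$ and $\mu$ be centered regular linear processes with the same innovation law, and suppose their filters converge in $\ell^2$. Then $b_j(\varepsilon)\to0$ if $2\varepsilon<z(\mu)$, and $\liminf b_j(\varepsilon)>0$ if $2\varepsilon>z(\mu)$.*

PROOF. Suppose $\delta_j(t_j)\le2\varepsilon$. The variances are bounded and $2\varepsilon<1$, so the $t_j$ are bounded. By lower semicontinuity, every limit point $t$ has $\delta(t)\le2\varepsilon$. If $2\varepsilon<z(\mu)$, this forces $t=0$, and (5.1) gives the first claim.

For the second, $f_j\to f$ in $L^1$, so $\limsup|\{f_j<\tau\}|\le|\{f<2\tau\}|$. Hence (4.5) gives a single $t>0$ with $\delta_j(t)\le2\varepsilon$ for all large $j$. ∎

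An isolated zero of $f$ cannot remove the bias, by Theorem 4.2 and (5.1). It can, however, change the order of the bias.

THEOREM 5.2. *Let $\mu$ be a centered regular linear process with $c|\omega|^{2\alpha}\le f(\omega)\le C|\omega|^{2\alpha}$ on $(-\pi,\pi]$, where $c>0$ and $\alpha>-1/2$. As $\varepsilon\to0$,*
$$b(\varepsilon)\asymp\varepsilon\quad(\alpha<\tfrac12),\qquad b(\varepsilon)\asymp\varepsilon^{\alpha+1/2}\quad(\alpha>\tfrac12).$$

PROOF. By (5.1), it suffices to show that $\delta(t)\asymp\min(1,|t|)$ in the first case, and $\delta(t)\asymp\min(1,|t|^{2/(2\alpha+1)})$ in the second.

Let $\alpha<1/2$. Then $1/f$ is integrable, so Lemma 4.1 applies with $\Gamma=[0,n)$ and $\hat v=\hat e_i/\hat a$. This gives the upper bound. Chebyshev's inequality gives $\delta(t)\ge1/2$ once $|t|$ is at least four standard deviations of $X_0$. Subadditivity then gives the lower bound.

Let $\alpha>1/2$, and fix an integer $k>\alpha+1/2$. Take $\Gamma=[0,n)\setminus L\mathbb Z$. For $jL<i<(j+1)L$, put
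$$u=e_i-\sum_{l=0}^{k-1}c_le_{(j+l)L},$$
where the $c_l$ are the Lagrange weights for evaluation at $i$ from the indicated nodes. These weights are bounded in terms of $k$, and $u$ annihilates polynomials of degree less than $k$. Hence $|\hat u(\omega)|\le C\min(1,|L\omega|^k)$.

With $\hat v=\hat u/\hat a$, we have $a*v=e_i$ on $\Gamma$ and $\|v\|^2\le CL^{2\alpha-1}$. Lemma 4.1 yields
$$\delta(t)\le L^{-1}+C|t|L^{\alpha-1/2}.$$
Taking $L$ of order $|t|^{-2/(2\alpha+1)}$ gives the upper bound.

For the lower bound, let $w$ be the $k$-fold convolution of the uniform distribution on $L$ consecutive integers. Then $|\hat w(\omega)|\le\min(1,|\pi/(L\omega)|^k)$, so $\sum w_jX_j$ has variance at most $CL^{-1-2\alpha}$. If $|t|\ge C'L^{-\alpha-1/2}$, Chebyshev's inequality shows that, in any joining of $\mu$ and $\mu+t$, the two weighted averages differ with probability at least $1/2$. They involve at most $kL$ times, so $\delta(t)\ge1/(2kL)$. Choose the least such $L$. ∎

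## 6. Discussion and applications

A Gaussian signal whose spectral density is positive on exactly half of the circle has threshold $\varepsilon=1/4$, wherever that half lies. By Corollary 5.2, finite moving averages approaching this signal show the same transition in the limit. For a constant observed in the first difference of Gaussian white noise, Theorem 5.2 gives minimax bias of order $\varepsilon^{3/2}$.

No estimator whose limit depends only on the one-dimensional marginal can achieve these gains. Changing a fraction of order $|t|$ of the observations turns a nondegenerate normal marginal into its translate by $t$. The median and the usual M-estimators therefore have bias at least of order $\varepsilon$, whatever the spectrum.

Consistency does not come from finding and repairing the errors. Suppose $\mu$ is Gaussian and $f$ has period $2\pi/l$. Then the $l$ subsequences indexed by residue classes modulo $l$ are independent. Reflecting one of them about the mean alters a fraction $1/l$ of the data and leaves the law unchanged, so the alteration cannot be detected. Yet $z$ may be close to one for any $l$, and the mean then withstands almost half of the observations being changed.

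We have not decided the boundary case $2\varepsilon=z$, or the order of the bias at $\alpha=1/2$. The estimator of Section 5 establishes existence; we give no rate of convergence and no efficient algorithm for it.

## APPENDIX

*Proof of properties (i)–(iii).* Concatenate independent copies of an optimal coupling for $D_k$, and give the result a uniform random phase. This is a stationary pair process whose coordinate laws converge weakly to $\mu$ and $\nu$ as $k\to\infty$. The pair laws are therefore tight.

Take a weak limit along a subsequence on which $D_k$ tends to its lower limit. The limit is a joining, and for each fixed $l$ it satisfies
$$E\min(1,l|X_0-Y_0|)\le\liminf D_k.$$
Letting $l\to\infty$ gives $\bar d\le\liminf D_k$. Since $D_k\le\bar d_k\le\bar d$, this proves (i).

The joinings of $\mu$ and $\nu$ form a weakly compact set, and $\{x_0\ne y_0\}$ is open. Hence the infimum defining $\bar d$ is attained. If both processes are ergodic, almost every ergodic component of an optimal joining is again an optimal joining. This proves (ii).

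Using a common phase for the periodic extensions of $x^n$ and $y^n$ gives the inequality in (iii). The convergence in (iii) follows from the ergodic theorem and the weak continuity of $D_k$.
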